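# Resonant minimizers of the penalty method in inverse scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wave-based inverse problems, the wave equation is often imposed through a quadratic penalty with one fixed weight $\lambda$. We ask how large $\lambda$ must be before the global minimizers of the penalized problem explain the data. For the three-dimensional Helmholtz equation at wavenumber $k$, we show that $\lambda$ may have to be exponentially large in $k$, and that this always suffices for media with bounded gradient. The obstruction is a thin, smooth shell of arbitrarily low contrast. For receivers a sufficiently large, fixed number of wavelengths apart, it makes the penalty objective exponentially small for all data, all enclosed media and all high frequencies of a uniform grid. Below the exponential scale, the minimizers with gradient or total-variation regularization therefore lie close to the homogeneous background. They miss even exact and complete data by a fixed amount, whereas the minimizers of the constrained problem fit these data. The proof uses two bounds that hold with or without trapping: the total variation of the medium controls both the number of large singular values of the source-to-data map and the transport cross-section.

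## 1. Introduction

Inverse scattering seeks the squared refractive index $m$ of an object from the waves that it scatters. It is the model problem behind ultrasound and seismic tomography. With $A(m)=\Delta+k^2m$, a sampling operator $P$ and data $\mathbf d$, a common formulation is

$$\min_{m,u}\ \tfrac12|Pu-\mathbf d|^2+\alpha\mathcal R(m)\quad\text{s.t.}\quad A(m)u=0. \tag{1}$$

Here $u$ is a given incident wave plus an outgoing wave, and $\mathcal R$ is a regularizer. Each experiment has its own state $u$, and the misfit is averaged over the experiments.

### 1.1 Reduced and penalty methods

Solving the constraint for $u$ turns the misfit in (1) into the *reduced* objective $\phi(m)$. Van Leeuwen and Herrmann [1, 2] proposed to use instead the *penalty* objective

$$\phi_\lambda(m)=\min_u\ \tfrac12|Pu-\mathbf d|^2+\tfrac\lambda2\|A(m)u\|^2, \tag{2}$$

an approach also called wavefield reconstruction inversion. They showed that its stationary points satisfy the optimality conditions of (1) up to $O(\lambda^{-1})$. In their computations $\lambda$ is a multiple of $\|PA(m^0)^{-1}\|^2$, where $m^0$ is the initial model, and one such value gives good results.

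It is now known that $\phi_\lambda$ is a misfit with a model-dependent weight [3, 4, 5]. Symes [4] used this to show that the local minima of $\phi$ can persist in $\phi_\lambda$. Van Leeuwen and Yang [5] described the limits $\lambda\to0$ and $\lambda\to\infty$. Conditioning is treated in [6], and versions with a frozen weight in [5, 7]. To our knowledge, the location of the *global* minimizers at high frequency has not been studied.

### 1.2 Motivation

The expansion in [2] requires $\lambda>\|PA(m)^{-1}\|^2$ at the model under consideration. The model is free, however, and $\phi_\lambda$ can be lowered in two ways. One is to explain the data. The other is to choose a medium in which a tiny residual $A(m)u$ radiates so strongly that it can produce the data by itself. We ask whether the second way is competitive.

A large solution operator is not enough for this. Its norm is at most exponential in $k$ for regular media [8, 9], and trapping makes it very large at special frequencies [10], although not at most frequencies [11]. Several quasimodes produce several small eigenvalues [12]. Here we need the *smallest* singular value of $PA(m)^{-1}$ to be large, at every frequency in the data, for a medium that the regularizer hardly penalizes.

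### 1.3 Contributions and outline

We first construct such a medium (Theorem 3.5). It is independent of $k$, is arbitrarily close to the background in $W^{1,p}$ for any given $p<\infty$, and works for arrays with a number of receivers proportional to $k^2$. The profile is a slice of the Morse lens [13], one of the absolute optical instruments whose degenerate, regularly spaced spectra are well known [14]. What we add is that the slice, placed in open space, radiates arbitrary data from exponentially small sources.

Next, we prove that at most $Ck^2\int|\nabla m|$ singular values of $PA(m)^{-1}$ are large (Theorem 4.3). We deduce that the transport cross-section is at most $C\int|\nabla m|$ at every wavenumber $k\ge1$ (Theorem 4.4). The closest results we know are the local resonance counts for smooth potentials [15] and the a priori bounds that exclude trapping by a sign or smallness condition [16, 17].

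Together, these results answer the question (Theorem 5.3). For $\lambda\le\alpha e^{ck}$ every global minimizer can fail to explain exact and complete data, while for $\lambda\ge e^{Ck}$ every global minimizer explains them.

Section 2 fixes the setting. The shell is built in section 3, and the general bounds are proved in section 4. Section 5 treats the minimizers and the choice of $\lambda$. Limitations and open problems are collected in section 6, and section 7 concludes.

## 2. Reduced and penalty objectives

### 2.1 The scattering problem

Let $B_R\subset\mathbb R^3$ be the ball of radius $R$ about the origin, let $\Omega=B_1$, and let $k\ge1$. A *medium* is a bounded positive function $m$ that equals $1$ outside $\Omega$. An *outgoing* function solves $(\Delta+k^2)u=0$ outside a ball and satisfies the Sommerfeld condition. Its far field is defined by $u(r\omega)=r^{-1}e^{ikr}(u^\infty(\omega)+O(r^{-1}))$.

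We use the following standard facts [18]. For compactly supported $w\in L^2$, the equation $A(m)u=w$ has a unique outgoing solution $A(m)^{-1}w$. Each entire solution $v^i$ of $(\Delta+k^2)v^i=0$ thus has a unique *total field* $v$, with $A(m)v=0$ and $v-v^i$ outgoing.

Let $u_\theta$ be the total field of $e^{ik\theta\cdot x}$, and let $a_m(\omega,\theta)$ be the far field of its outgoing part. Green's formula gives

$$(A(m)^{-1}w)^\infty(\omega)=-\frac1{4\pi}\int w\,u_{-\omega}\,dx. \tag{3}$$

If $F_m$ is the operator on $L^2(S^2)$ with kernel $a_m$, then $S_m=I+\frac{ik}{2\pi}F_m$ is unitary. If $u-v^i$ is outgoing and $A(m)u=w$ is supported in $\overline\Omega$, then (3) for the homogeneous medium gives

$$\sup|(u-v^i)^\infty|\le C\big(\|w\|+k^2\|u\|_{L^2(\Omega)}\big), \tag{4}$$

where $C$ depends only on $\sup m$.

We write $v_g(x)=\int_{S^2}g(\theta)e^{ik\theta\cdot x}d\theta$ and denote its total field by $u_g$. The Agmon–Hörmander estimate [19] gives

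$$\|v_g\|_{L^2(B_4)}\le Ck^{-1}\|g\|. \tag{5}$$

For a spherical harmonic $g$ of degree $n\ge1$,

$$v_g(r\omega)=4\pi i^nj_n(kr)g(\omega),\qquad |j_n(x)|\le\frac{x^n}{(2n+1)!!}\le\Big(\frac{ex}{2n}\Big)^n. \tag{6}$$

### 2.2 The objectives

An *experiment* consists of a wavenumber $k$, an incident direction $\theta$ and receiver directions $\omega_1,\dots,\omega_L\in S^2$. It is *$s$-separated* if $|\omega_i-\omega_j|\ge s/k$ for $i\ne j$. This allows about $k^2/s^2$ receivers, and any fixed array is $s$-separated for large $k$.

A *state* is a function $u$ such that $u-e^{ik\theta\cdot x}$ is outgoing and $A(m)u\in L^2$ is supported in $\overline\Omega$. The vector $Pu\in\mathbb C^L$ holds the far field of the outgoing part at the receivers. We use the norm $|\mathbf y|^2=L^{-1}\sum|y_i|^2$, and write

$$T(m)=PA(m)^{-1}:L^2(\Omega)\to\mathbb C^L,$$

with singular values $\sigma_1\ge\dots\ge\sigma_L$.

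An *acquisition* is a probability measure $\mu$ on experiments, for example the average over a finite list. It is $s$-separated if all its experiments are. We fix $\kappa>0$ and assume that the wavenumbers form a finite subset of the grid $\kappa\mathbb N$, as they do after a discrete Fourier transform. The smallest and largest are $k_-$ and $k_+$.

Put $\|\mathbf d\|^2=\int|\mathbf d|^2d\mu$ and $\mathbf r=\mathbf d-Pu_\theta$. Every state has the form $u_\theta+A(m)^{-1}w$, and minimizing over $w$ gives the formula of [3, 4, 5]:

$$\phi(m)=\frac12\int|\mathbf r|^2d\mu,\qquad \phi_\lambda(m)=\frac12\int\big\langle(I+\lambda^{-1}TT^*)^{-1}\mathbf r,\mathbf r\big\rangle\,d\mu. \tag{7}$$

We set $\phi_\infty=\phi$. For fixed $\Lambda>0$ and $1\le p<\infty$, let

$$\mathcal M=\{\text{Lipschitz media with }\tfrac12\le m\le2,\ |\nabla m|\le\Lambda\},\qquad \mathcal R(m)=\int|\nabla m|^p\,dx.$$

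The case $p=2$ is the regularizer of [2], and $p=1$ is total variation. For $\alpha>0$ we study

$$\min_{m\in\mathcal M}\ \phi_\lambda(m)+\alpha\mathcal R(m). \tag{8}$$

Minimizers exist, because in the uniform norm $\mathcal M$ is compact, $\phi_\lambda$ is continuous and $\mathcal R$ is lower semicontinuous.

## 3. A resonant shell

Let $m$ be radial, fix $r_0>0$, and put $t=\log(r/r_0)$ and $W(t)=r^2m(r)$. For a spherical harmonic $Y$ of degree $n$ and $\nu=n+\frac12$,

$$A(m)\big(r^{-1/2}y(t)Y\big)=r^{-5/2}(y''-k^2Vy)Y,\qquad V=\nu^2/k^2-W. \tag{9}$$

Take $\rho,\tau>0$ and an odd positive integer $M$, and set

$$\beta=1/M,\qquad H=\rho\beta\tau^2,\qquad \varepsilon=\rho\beta^2\tau^2/800,\qquad W_0(t)=\rho^2-\rho^2(e^{\beta t}-1)^2.$$

We call a smooth radial medium $m_s$ a *Morse shell* if, for some such parameters, $M\kappa\rho\in\mathbb N$, $\beta\tau\le1/50$, $r_0e^\tau<1$, and

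$$W=W_0\ \text{ on }[-4\tau,\tau],\qquad \int_\tau^\infty\sqrt{(\rho^2-W)_+}\,dt\le H/10. \tag{10}$$

The first condition in (10) makes many degrees resonate at once. The second limits the barrier that these modes must cross on their way out.

We measure Cauchy data by $N_y=|y|+k^{-1}|y'|$ and begin with a growth estimate.

**Lemma 3.1.** *Let $V$ be real and Lipschitz on $I=[t_1,t_2]$, and let $\delta>0$. Every solution of $y''=k^2Vy$ satisfies*

$$N_y(t_2)\le C\exp\Big(k\int_I\sqrt{V_+}\,dt+k\delta\Big)N_y(t_1),$$

*and likewise with $t_1$ and $t_2$ exchanged. The constant depends only on $\delta$ and on upper bounds for $|I|$, $|V|$ and $|V'|$.*

**Proof.** Choose $\delta_1>0$ with $\delta_1|I|\le2\delta$, and let $Q=|y'|^2+k^2(|V|+\delta_1^2)|y|^2$. Then

$$Q'=2k^2(2V_++\delta_1^2)\operatorname{Re}(y\bar y')+k^2|V|'|y|^2,$$

so $|Q'|\le\big(2k\sqrt{V_+}+k\delta_1+C\big)Q$. Since $Q$ is comparable to $k^2N_y^2$, Gronwall's inequality gives the claim. ∎

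**Lemma 3.2.** *Let $m_s$ be a Morse shell and let $k\in\kappa\mathbb N$ be sufficiently large. Let $Y$ be a linear combination of spherical harmonics whose degrees satisfy*

$$(\rho-\varepsilon)k\le n+\tfrac12<\rho k. \tag{11}$$

*Then there is an outgoing $u$ with $u^\infty=Y$ that vanishes for $|x|\le r_0e^{-4\tau}$, such that $A(m_s)u$ is supported in $\Omega$ and*

$$\|A(m_s)u\|\le e^{-kH/25}\|Y\|.$$

**Proof.** We construct $u$ in the separated form (9), so by orthogonality it suffices to treat one degree. Constants do not depend on $k$ or $n$. Put $h_0=\rho\beta\tau$, so that $h_0\tau=H$. On $[-4\tau,\tau]$ the function $V$ equals

$$V_0=\rho^2(e^{\beta t}-1)^2-(\rho^2-\nu^2/k^2),$$

and (11) gives $0<\rho^2-\nu^2/k^2\le h_0^2/400$.

*The bound state.* The number $j=M(k\rho-\nu)-\frac12$ is an integer, because $Mk\rho\in\mathbb N$ and $M$ is odd. It is nonnegative by (11). With $\xi=2Mk\rho e^{\beta t}$, the substitution $y=\xi^{M\nu}e^{-\xi/2}\ell(\xi)$ turns $y''=k^2V_0y$ into Laguerre's equation

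$$\xi\ell''+(2M\nu+1-\xi)\ell'+j\ell=0.$$

Its polynomial solution gives a real solution $\psi$ of $\psi''=k^2V_0\psi$ on $\mathbb R$ that tends to zero at both ends.

Normalize it so that $\max|\psi|=\psi(t_*)=1$. Then $\psi'(t_*)=0$ and $V_0(t_*)\le0$, so $|t_*|\le\tau/10$.

We have $V_0\ge(0.4h_0)^2$ for $t\ge\tau/2$, and $V_0\ge(1.5h_0)^2$ for $t\le-2\tau$. On these half-lines the maximum principle bounds $|\psi|$ by $e^{-0.4kh_0(t-\tau/2)}$ and $e^{1.5kh_0(t+2\tau)}$, respectively. Moreover, $|\psi|$ is convex and decays there, so $|\psi'(t)|\le k|\psi(t\mp1/k)|$ at distance at least $1/k$ from the endpoint, with the shift taken towards it. Hence

$$N_\psi(\tau)\le Ce^{-0.2kH},\qquad N_\psi(t)\le Ce^{-1.5kH}\quad(t\le-3\tau). \tag{12}$$

*A second solution.* Let $\tilde\psi$ solve the same equation with $\tilde\psi(t_*)=0$ and $\tilde\psi'(t_*)=k$. On $[t_*,\tau]$ we have $\sqrt{(V_0)_+}\le1.1\rho\beta|t|$, whose integral is less than $0.56H$. Lemma 3.1 gives

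$$N_{\tilde\psi}(\tau)\le Ce^{0.6kH}.$$

Also $N_{\tilde\psi}\le C$ on $[t_*,t_*+1/k]$, since $V_0$ is bounded there.

*The outgoing solution.* Let $f$ solve $f''=k^2Vf$, with $U=r^{1/2}f\sim e^{ikr}$ at infinity. For $r\ge1$ the quantity

$$|\partial_rU|^2+\big(k^2-n(n+1)r^{-2}\big)|U|^2$$

is nondecreasing and tends to $2k^2$. Since $\nu<\rho k$, this gives $N_f\le C$ at $r=2\max(1,\rho)$. As $V\le\rho^2-W$, Lemma 3.1 and (10) yield

$$N_f(\tau)\le Ce^{0.15kH}.$$

*Gluing.* On $[-4\tau,\tau]$ write $f=c_1\psi+c_2\tilde\psi$. The Wronskian of $\psi$ and $\tilde\psi$ is $k$. Evaluating Wronskians at $\tau$ gives

$$|c_1|\le N_f(\tau)N_{\tilde\psi}(\tau)\le Ce^{0.75kH},\qquad |c_2|\le N_f(\tau)N_\psi(\tau)\le Ce^{-0.05kH}.$$

Let $\chi_1$ and $\chi_2$ be rescalings of a fixed smooth step, rising from $0$ to $1$ on $[-4\tau,-3\tau]$ and on $[t_*,t_*+1/k]$, respectively. Put $y=c_1\chi_1\psi+c_2\chi_2\tilde\psi$ for $t\le\tau$ and $y=f$ for $t\ge\tau$. Then $y''-k^2Vy$ is supported in these two intervals, and by (12)

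$$|y''-k^2Vy|\le Ck^2\big(e^{-0.75kH}+e^{-0.05kH}\big).$$

The function $u=r^{-1/2}yY$ has the required properties. ∎

Next, we show that a narrow band of degrees can match arbitrary data. The argument combines the usual diagonal dominance of a localized kernel with a shift in degree.

**Lemma 3.3.** *Let $\omega_1,\dots,\omega_L\in S^2$ have mutual distances at least $h$, where $0<h\le2$. Let $l\ge0$ and $N\ge4l$ be integers with $(l+\frac12)h\ge3$. For every $\mathbf y\in\mathbb C^L$ there is a combination $Y$ of harmonics of degrees $N-4l,\dots,N+4l$ such that $Y(\omega_i)=y_i$ and $\sup|Y|\le32h^{-2}|\mathbf y|$.*

**Proof.** A cap of chordal radius $r\le2$ has area $\pi r^2$. Packing caps of radius $h/2$ shows that $L\le16h^{-2}$, and that at most $9r^2h^{-2}$ of the points lie within distance $r\ge h$ of $\omega_i$. Thus

$$\sum_{j\ne i}|\omega_i-\omega_j|^{-4}\le\int_h^\infty4r^{-5}\cdot9r^2h^{-2}\,dr=18h^{-4}.$$

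The formula

$$K(\cos\vartheta)=\Big(\frac{\sin(l+\frac12)\vartheta}{(2l+1)\sin(\vartheta/2)}\Big)^4$$

defines a polynomial of degree $4l$. It satisfies $K(1)=1$ and

$$0\le K(\omega\cdot\omega')\le\min\big\{1,\ \big((l+\tfrac12)|\omega-\omega'|\big)^{-4}\big\}.$$

The off-diagonal column sums of the matrix $K(\omega_i\cdot\omega_j)$ are therefore at most $18/81$, so its inverse has absolute column sums at most $2$. This yields polynomials $p_i$ of degree at most $4l$ with $p_i(\omega_j)=\delta_{ij}$ and $|p_i|\le2$ on $S^2$.

With $P_N$ the Legendre polynomial, take

$$Y(\omega)=\sum_iy_i\,p_i(\omega)P_N(\omega\cdot\omega_i).$$

Multiplication by a coordinate changes the degree of a harmonic by $\pm1$, so $Y$ has the stated degrees. It interpolates $\mathbf y$, and $|Y|\le2L|\mathbf y|$. ∎

We now check that Morse shells exist.

**Lemma 3.4.** *There is an absolute constant $\Lambda_*$ such that the following holds.*

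*(a) Given $\rho_0<1$, for every sufficiently small $\tau$ there is a Morse shell with $r_0e^{-4\tau}>\rho_0$, $|m_s-1|\le C\tau$ and $|\nabla m_s|\le\Lambda_*$. It equals $1$ outside an annulus of width at most $7\tau$ contained in $\{\rho_0<|x|<1\}$. In particular, $\mathcal R(m_s)\le C_p\tau$.*

*(b) If large contrast is allowed, there are Morse shells with arbitrarily large $\varepsilon$.*

**Proof.** (a) Assume $\rho_0\ge\frac12$. Choose $M$ odd and $\rho\in(\rho_0,1)$ with $M\kappa\rho\in\mathbb N$, and put $r_0=\rho$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[-4,1]$ and supported in $[-5,1.05]$. Let

$$m_s=1+\zeta(t/\tau)\big(\rho^{-2}e^{-2t}W_0(t)-1\big).$$

The bracket vanishes at $t=0$, and for $|t|\le0.1$ its derivative is bounded by an absolute constant. This gives the bounds on $m_s$.

We have $W=W_0$ on $[-4\tau,\tau]$. For $t\ge\tau$ we have $\rho^2-W\le\zeta(t/\tau)(\rho^2-W_0)$. The integral in (10) is therefore at most $\frac{\tau}{20}\rho(e^{1.05\beta\tau}-1)\le H/10$.

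(b) Take a large $\rho\ge1$ with $\kappa\rho\in\mathbb N$. Put $\tau=M/50$ and $r_0=e^{-\tau-1}$, so that $\varepsilon=\rho/(2\cdot10^6)$ and $H=\rho M/2500$. Set $m_s=W_0/r^2$ for $-4\tau\le t\le\tau$, and extend it to a smooth radial medium. The integral in (10) is at most $\rho(1+\log\rho)$, which is below $H/10$ for large odd $M$. ∎

**Theorem 3.5.** *Let $m_s$ be a Morse shell, and put $s=30/\varepsilon$ and $c=\min(H/60,\frac12)$. Let $m$ be any medium that agrees with $m_s$ for $|x|\ge r_0e^{-4\tau}$. There is a $k_0$, depending only on $m_s$ and $\sup m$, such that every $s$-separated experiment with $k\in\kappa\mathbb N$, $k\ge k_0$, satisfies*

$$\sigma_L(T(m))\ge e^{2ck}. \tag{13}$$

*Moreover, for every $s$-separated acquisition with $k_-\ge k_0$, all data $\mathbf d$ and all $\lambda>0$,*

$$\phi_\lambda(m)\le\lambda e^{-ck_-}\big(1+\|\mathbf d\|^2\big). \tag{14}$$

**Proof.** Let $l=\lfloor\varepsilon k/9\rfloor$. For large $k$, the range (11) contains $8l+1$ consecutive degrees, and $(l+\frac12)s/k\ge3$.

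Given $\mathbf y$, apply Lemma 3.3 with $h=s/k$ and then Lemma 3.2. The resulting $u$ vanishes wherever $m\ne m_s$. Hence $w=A(m)u$ satisfies $T(m)w=\mathbf y$ and

$$\|w\|\le Ck^2e^{-kH/25}|\mathbf y|\le e^{-2ck}|\mathbf y|.$$

This proves (13).

For (14) we need a state whose far field is not too large. The enclosed medium is arbitrary and may resonate, so we obtain this state by adding a little absorption. Let $N=\lceil3k\rceil$ and

$$g(\omega)=\sum_{n\le N}\frac{2n+1}{4\pi}P_n(\omega\cdot\theta).$$

Then $\|g\|\le Ck$. By the Jacobi–Anger expansion and (6), the remainder $v^\flat=e^{ik\theta\cdot x}-v_g$ is bounded by $C2^{-k}$ on $\Omega$.

Put $\gamma=e^{-2ck}$, and let $v$ solve $(A(m)+i\gamma1_\Omega)v=0$ with $v-v_g$ outgoing. At infinity,

$$v(r\omega)=\frac{2\pi}{ikr}\big(e^{ikr}g_{\rm out}(\omega)-e^{-ikr}g(-\omega)\big)+O(r^{-2})$$

for some $g_{\rm out}$. Green's formula gives

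$$\gamma\|v\|_{L^2(\Omega)}^2=4\pi^2k^{-1}\big(\|g\|^2-\|g_{\rm out}\|^2\big)\le Ck.$$

Thus $u_0=v+v^\flat$ is a state, and its residual $w_0=-i\gamma1_\Omega v+k^2(m-1)v^\flat$ satisfies $\|w_0\|\le Ck^2e^{-ck}$. By (4), $|Pu_0|\le Ck^3e^{ck}$.

By (13) there is a $w_1$ with $T(m)w_1=\mathbf d-Pu_0$ and $\|w_1\|\le e^{-2ck}(|\mathbf d|+Ck^3e^{ck})$. The state $u_0+A(m)^{-1}w_1$ fits the data exactly, and for large $k$

$$\|w_0+w_1\|^2\le Ck^6e^{-2ck}(1+|\mathbf d|^2)\le e^{-ck}(1+|\mathbf d|^2).$$

Integrating over the experiments gives (14). ∎

**Remark.** For the shells of Lemma 3.4(a), all constants can be chosen uniformly for $\kappa\in[1,2]$: fix $M$ large and keep $\rho$ in a compact subinterval of $(\rho_0,1)$. Every $k\ge1$ lies on such a grid, so the grid assumption is no restriction for single-frequency data.

Any object in $B_{\rho_0}$ thus becomes a near-minimizer of $\phi_\lambda$ once it is given a faint coating. The coating does not depend on the sources, on the positions of the $s$-separated receivers or on the data. The data need not come from any medium.

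## 4. Bounds for general media

Theorem 3.5 will force the minimizers of (8) to have small $\mathcal R$. To conclude that they misfit the data, we must show that such media scatter weakly even when they resonate. In this section $m\in\mathcal M$, and $C$ denotes absolute constants, which in particular do not depend on $\Lambda$.

Let $\mathcal Z$ be the space of outgoing functions $z$ for which $f=A(m)z$ is smooth and supported in $\{2\le|x|\le3\}$. We write

$$\|z\|=\|z\|_{L^2(B_3)},\qquad b=\big(|\nabla m|-\tfrac14\big)_+,\qquad \mathcal B(z)=\int b|z|^2dx.$$

The next three estimates come from one identity. The first two are of Morawetz type, cf. [16, 17]. The third follows Datchev's argument [9], which we include to have uniformity on $\mathcal M$.

**Lemma 4.1.** *Every $z\in\mathcal Z$ satisfies*

$$k^2\big(\tfrac14\|z\|^2-\mathcal B(z)\big)\le6k\|f\|\|z\|+9\|f\|^2, \tag{15}$$

$$|z(x)|^2\le Ck^2\big(\|z\|^2+\mathcal B(z)\big)\qquad(x\in\Omega), \tag{16}$$

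$$\|z\|\le e^{C_\Lambda k}\|f\|\qquad(k\ge k_\Lambda), \tag{17}$$

*where $C_\Lambda$ and $k_\Lambda$ depend only on $\Lambda$.*

**Proof.** By elliptic regularity, $z\in C^2$. Take polar coordinates about some point and a smooth real weight $\Phi(r)$. Put $U=re^{k\Phi}z$ and $G=re^{k\Phi}f$. With primes for $\partial_r$ and subscript $S$ for the unit sphere, define

$$E(r)=\|U'\|_S^2-r^{-2}\|\nabla_SU\|_S^2+k^2\langle(m+\Phi'^2)U,U\rangle_S.$$

The equation for $z$ reads

$$U''+r^{-2}\Delta_SU+k^2(m+\Phi'^2)U=G+2k\Phi'U'+k\Phi''U.$$

Therefore

$$E'=2r^{-3}\|\nabla_SU\|_S^2+k^2\langle(m+\Phi'^2)'U,U\rangle_S+2\operatorname{Re}\langle G+2k\Phi'U'+k\Phi''U,U'\rangle_S. \tag{18}$$

Using $2r\|G\|_S\|U'\|_S\le\|U'\|_S^2+r^2\|G\|_S^2$, we obtain

$$(rE)'\ge k^2\big\langle(rm+r\Phi'^2)'U,U\big\rangle_S-r^2\|G\|_S^2+4kr\Phi'\|U'\|_S^2-2kr|\Phi''|\|U\|_S\|U'\|_S. \tag{19}$$

For (15), centre at the origin and take $\Phi=0$. For $r\ge3$, (18) shows that $E$ is nondecreasing. Its limit is

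$$2k^2\|z^\infty\|^2=2k\operatorname{Im}\int f\bar z\le2k\|f\|\|z\|.$$

Now integrate (19) over $(0,3)$ and use $(rm)'\ge\frac12-|\nabla m|\ge\frac14-b$.

For (16), centre at $x$ and take $\Phi=0$. Then $E(0)=4\pi|z(x)|^2$, and $f=0$ for $r\le1$. For such $r$, (18) gives

$$4\pi|z(x)|^2\le E(r)+k^2\int|\nabla m||z|^2.$$

Average over $\frac14\le r\le\frac12$. The claim follows from $|\nabla m|\le\frac14+b$ and Caccioppoli's inequality, which bounds the $L^2$ norm of $\nabla z$ on $\{r\le\frac12\}$ by $Ck\|z\|$.

For (17), centre at the origin. Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Take $\Phi(0)=0$ and $\Phi'=\sqrt\Lambda\,\chi_0(\delta\log r)$, with $\delta>0$ so small that $(r\Phi'^2)'\ge-\frac12$ and $R=e^{1/\delta}\ge3$.

Since $(r\Phi'^2)'=\Lambda$ for $r\le1$ and $m=1$ for $r\ge1$, we have $(rm+r\Phi'^2)'\ge\frac12$ almost everywhere. Also $\Phi''^2\le C_\Lambda\Phi'$, because $\chi_0'^2\le C\chi_0$. For large $k$, (19) therefore gives

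$$(rE)'\ge\tfrac14k^2\|U\|_S^2-r^2\|G\|_S^2\qquad\text{on }(0,R).$$

As $\Phi$ is constant beyond $R$, integration yields

$$\tfrac14k^2\|z\|^2\le e^{2k\Phi(R)}\big(2Rk\|f\|\|z\|+9\|f\|^2\big),$$

which implies (17). ∎

The term $\mathcal B$ in (15) is normally removed by a non-trapping assumption. We keep it, and use (16) to count the directions in which it matters.

**Lemma 4.2.** *There is a relatively closed subspace $\mathcal Z_0\subset\mathcal Z$ of codimension at most $Ck^2\int b$ on which*

$$\|z\|\le Ck^{-1}\|f\|,\qquad \sup_\Omega|z|\le C\|f\|.$$

**Proof.** Complete $\mathcal Z$ in the equivalent norm $(\|z\|^2+\mathcal B(z))^{1/2}$, and let $(z_j)$ be an orthonormal basis. By (16), $\sum_j|z_j(x)|^2\le Ck^2$ for $x\in\Omega$. The nonnegative form $\mathcal B$ therefore has trace

$$\sum_j\mathcal B(z_j)\le Ck^2\int b.$$

At most $9Ck^2\int b$ of its eigenvalues exceed $\frac19$. Let $\mathcal Z_0$ consist of the elements of $\mathcal Z$ orthogonal to the corresponding eigenvectors. On $\mathcal Z_0$ we have $\mathcal B(z)\le\frac18\|z\|^2$. Then (15) gives the first bound and (16) gives the second. ∎

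To apply these lemmas to a total field $v$ with incident field $v^i$, fix $\chi\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. The function $z=v-(1-\chi)v^i$ belongs to $\mathcal Z$ and equals $v$ on $\Omega$. By Caccioppoli's inequality,

$$f=[\Delta,\chi]v^i,\qquad \|f\|\le Ck\|v^i\|_{L^2(B_4)}. \tag{20}$$

**Theorem 4.3.** *For every $m\in\mathcal M$, every $k\ge1$ and every array,*

$$\#\{j:\sigma_j(T(m))>C\}\le Ck^2\int\big(|\nabla m|-\tfrac14\big)_+dx.$$

*Moreover, $\|T(m)\|\le Cke^{C_\Lambda k}$ for $k\ge k_\Lambda$.*

**Proof.** By (3), $\overline{T^*\mathbf y}$ is the restriction to $\Omega$ of the total field of

$$v^i=-\frac1{4\pi L}\sum_i\bar y_ie^{-ik\omega_i\cdot x}.$$

Since $|v^i|\le|\mathbf y|$, (20) gives $\|f\|\le Ck|\mathbf y|$. By Lemma 4.2, $\|T^*\mathbf y\|\le C|\mathbf y|$ on a subspace of codimension at most $Ck^2\int b$. The min–max principle gives the first claim, and (17) gives the second. ∎

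We now turn to the transport cross-section

$$\Sigma(m,k)=\int_{S^2}\int_{S^2}|\omega-\theta|^2|a_m(\omega,\theta)|^2\,d\omega\,d\theta,$$

which measures how strongly the medium deflects waves.

**Theorem 4.4.** *For every $m\in\mathcal M$ and every $k\ge1$,*

$$\Sigma(m,k)\le C\int|\nabla m|\,dx. \tag{21}$$

*For $k\ge k_\Lambda$, the norm $\|a_m\|_{L^2(S^2\times S^2)}$ is bounded by a constant that depends only on $\Lambda$.*

**Proof.** Fix $l\in\{1,2,3\}$. The function $\partial_lu_\theta-ik\theta_lu_\theta$ is outgoing with far field $ik(\omega_l-\theta_l)a_m$, and $A(m)$ maps it to $-k^2(\partial_lm)u_\theta$. By (3),

$$(\omega_l-\theta_l)a_m(\omega,\theta)=\frac{k}{4\pi i}\int(\partial_lm)\,u_\theta u_{-\omega}\,dx. \tag{22}$$

The left side is the kernel of $D_l=\frac{2\pi}{ik}[\omega_l,S_m]$. Since $S_m$ is unitary, $\|D_l\|\le4\pi/k$.

By (5), (20) and Lemma 4.2, there is a closed subspace $\mathcal G\subset L^2(S^2)$ of codimension $J\le Ck^2\int|\nabla m|$ on which $\sup_\Omega|u_g|\le C\|g\|$. Choose an orthonormal basis $(g_j)$ of $L^2(S^2)$ whose members with $j>J$ span $\mathcal G$. Then

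$$\sum_{j>J}|u_{g_j}(x)|^2\le C\qquad(x\in\Omega). \tag{23}$$

By (22), the matrix of $D_l$ with respect to the orthonormal bases $g_j$ and $\overline{g_i(-\,\cdot)}$ has entries $\frac{k}{4\pi i}\int(\partial_lm)u_{g_i}u_{g_j}$.

The block $i,j>J$ is an integral of rank-one matrices, so by (23) its trace norm is at most $Ck\int|\nabla m|$. Its operator norm is at most $4\pi/k$. Its squared Hilbert–Schmidt norm is at most the product of these two, which is $C\int|\nabla m|$.

The remaining $J$ rows and $J$ columns each have norm at most $4\pi/k$. They contribute at most $2J(4\pi/k)^2\le C\int|\nabla m|$. Summing over $l$ proves (21).

For the last claim, let $g$ be a normalized harmonic of degree $n\ge1$. Then (4), (6), (17) and (20) give

$$\|F_mg\|\le Ck^3e^{C_\Lambda k}(2ek/n)^n.$$

This is at most $2^{-n}$ for $n\ge C'_\Lambda k$, so these degrees make a bounded contribution to $\|F_m\|_{HS}^2$. Each of the remaining $O(k^2)$ basis harmonics contributes at most $\|F_m\|^2\le(4\pi/k)^2$. ∎

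A medium of small total variation can thus amplify waves exponentially, but only in a small fraction of the roughly $k^2$ open channels. Unitarity limits what each of these channels adds to the scattered field. It places no such limit on the weight in (7).

## 5. Minimizers of the penalty objective

Unless stated otherwise, we assume from now on that $\Lambda\ge\Lambda_*$, so that the thin shells of Lemma 3.4(a) are admissible.

### 5.1 Arbitrary data

**Theorem 5.1.** *For every $\eta>0$ there are $s,c,k_0>0$ with the following property. If the acquisition is $s$-separated, $k_-\ge k_0$, and*

$$\lambda\big(1+\|\mathbf d\|^2\big)\le\alpha e^{ck_-},$$

*then every global minimizer $m$ of (8) satisfies $\mathcal R(m)\le\eta$.*

**Proof.** Choose a shell $m_s\in\mathcal M$ with $\mathcal R(m_s)\le\eta/2$. Let $s$ be as in Theorem 3.5, and let $c$ be half of the rate in (14). Comparing $m$ with $m_s$ gives

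$$\alpha\mathcal R(m)\le\phi_\lambda(m_s)+\alpha\mathcal R(m_s)\le\alpha e^{-ck_-}+\alpha\eta/2.$$

For large $k_0$ the right side is at most $\alpha\eta$. ∎

Suppose, for example, that the array is fixed and that $\lambda$, $1/\alpha$ and $\|\mathbf d\|$ grow at most polynomially in $k_-$. Then the minimizers converge to the constant $1$ in $W^{1,p}$ as $k_-\to\infty$, whatever the data are.

### 5.2 Exact and complete data

One might suspect that separated arrays simply record too little. To rule this out, we let the array move between experiments.

Call an acquisition *complete* if, at each of its wavenumbers, the incident direction and a randomly chosen receiver are jointly uniform on $S^2\times S^2$. An example is a fixed array under a uniformly random rotation, with an independent uniform incident direction. For exact data from a medium $m^*$, we then have

$$\phi(m)=\frac1{32\pi^2}\int\|a_m-a_{m^*}\|_{L^2(S^2\times S^2)}^2\,d\mu. \tag{24}$$

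The data thus contain the whole scattering amplitude.

Let $m^*\in\mathcal M$ be smooth and non-trapping. This means that all rays of $|\xi|^2-m^*(x)$ at energy zero escape in both time directions. A ray that enters along the line $\{y+t\theta\}$, with $y\perp\theta$, leaves along a line $\{y'+t\theta'\}$. We assume that at least one ray changes direction, so that

$$\Sigma_*=\int_{S^2}\int_{\theta^\perp}|\theta'-\theta|^2\,dy\,d\theta>0.$$

We use the following known result. For a smooth, compactly supported potential that is non-trapping at energy $1$, the scattering matrix is a semiclassical Fourier integral operator associated with the canonical transformation $(\theta,y)\mapsto(\theta',y')$ of $T^*S^2$. It is proved in [20, 21] and summarized in [22, sections 2–3]. We apply it with potential $1-m^*$ and semiclassical parameter $1/k$.

**Lemma 5.2.** *We have $\liminf_{k\to\infty}\Sigma(m^*,k)\ge\Sigma_*$.*

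**Proof.** Write $S=S_{m^*}$. By unitarity,

$$\Sigma(m^*,k)=(2\pi/k)^2\sum_l\|S^*\omega_lS-\omega_l\|_{HS}^2.$$

Let $Q$ quantize a symbol $q\in C_c^\infty(T^*S^2)$ with $0\le q\le1$ that equals $1$ for $|y|\le1$. Then $\|Q\|\le1+o(1)$.

By Egorov's theorem [23], $(S^*\omega_lS-\omega_l)Q$ is a pseudodifferential operator with compact microsupport and principal symbol $(\theta'_l-\theta_l)q$. Its squared Hilbert–Schmidt norm is therefore

$$(k/2\pi)^2\Big(\iint|\theta_l'-\theta_l|^2q^2\,dy\,d\theta+o(1)\Big).$$

Since $\theta'=\theta$ for $|y|>1$, summing over $l$ gives the claim. ∎

**Theorem 5.3.** *Let $m^*$ be as above and put $\delta=\Sigma_*/(512\pi^2)$. There is an $\eta_0>0$, depending only on $m^*$ and $p$, such that for every $\eta\in(0,\eta_0)$ there are $s,c,C,k_0>0$ with the following property.*

*Take a complete $s$-separated acquisition with $k_-\ge k_0$, exact data from $m^*$, and $0<\alpha<\delta/(2\mathcal R(m^*))$. Let $m$ be any global minimizer of (8).*

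*(a) If $0<\lambda\le\alpha e^{ck_-}$, then $\mathcal R(m)\le\eta$ and $\phi(m)\ge\delta$.*

*(b) If $e^{Ck_+}\le\lambda\le\infty$, then $\mathcal R(m)>\eta_0$ and $\phi(m)\le2\alpha\mathcal R(m^*)$.*

**Proof.** By (21) and Hölder's inequality, there is an $\eta_0$ such that $\mathcal R(m)\le\eta_0$ implies $\Sigma(m,k)\le\Sigma_*/16$ for all $k\ge1$. By Lemma 5.2, $\Sigma(m^*,k)\ge9\Sigma_*/16$ for large $k$. Since $|\omega-\theta|\le2$, such $m$ and $k$ satisfy

$$\|a_m-a_{m^*}\|\ge\tfrac12\Big(\sqrt{\Sigma(m^*,k)}-\sqrt{\Sigma(m,k)}\Big)\ge\tfrac14\sqrt{\Sigma_*}.$$

By (24), it follows that for every $m\in\mathcal M$,

$$\mathcal R(m)\le\eta_0\quad\Longrightarrow\quad\phi(m)\ge\delta. \tag{25}$$

By Theorem 4.4, $\|\mathbf d\|$ is bounded independently of the wavenumbers. Part (a) thus follows from Theorem 5.1, with a smaller $c$, and from (25).

For (b), Theorem 4.3 lets us choose $C$ such that $\|T\|^2\le\lambda$ throughout $\mathcal M$. Then (7) gives $\phi\le2\phi_\lambda$ on $\mathcal M$. Since $\phi_\lambda(m^*)=0$, a minimizer satisfies

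$$\phi(m)\le2\alpha\mathcal R(m^*)<\delta.$$

By (25), $\mathcal R(m)>\eta_0$. ∎

**Remark.** Finitely many experiments suffice. At each wavenumber the set $\{a_m:m\in\mathcal M\}$ is compact in $C(S^2\times S^2)$. For independent draws from a complete acquisition, the empirical misfit therefore converges to (24) uniformly on $\mathcal M$, almost surely, and the empirical data norm converges too. For enough draws, the same proof applies with $\delta/2$ in place of $\delta$.

Take, for instance, wavenumbers in $[k,2k]$ and $\alpha=1/k$. The minimizers of the constrained problem then have misfit $O(1/k)$, and so do those of the penalized problem when $\log\lambda\ge Ck$. When $\log\lambda\le ck$, with $c$ small enough, the minimizers leave a fixed fraction of the data unexplained. The transition takes place at $\log\lambda\asymp k$.

### 5.3 Choosing $\lambda$

**Scaling at the initial model.** For $m^0=1$, formula (3) gives $\|T(m^0)\|\le1$. Any fixed multiple of $\|T(m^0)\|^2$ therefore falls under Theorem 5.3(a) at high frequency, unless $\alpha$ is exponentially small. The scale that protects the global minimizers is $\sup_{\mathcal M}\|T\|^2$.

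**Slope constraints.** If $\Lambda\le\frac14$, Theorem 4.3 gives $\|T\|\le C$ on $\mathcal M$. Hence

$$(1+C^2/\lambda)^{-1}\phi\le\phi_\lambda\le\phi$$

at all frequencies, and a fixed $\lambda$ suffices. A small pointwise bound on $\nabla m$ thus succeeds where every penalty $\int|\nabla m|^p$ with $p<\infty$ fails.

**Absorption.** If $A(m)$ is replaced by $A(m)+i\gamma1_\Omega$ with $\gamma>0$, Green's formula bounds the solution operator on $L^2(\Omega)$ by $1/\gamma$. Then $\|T\|\le C(1+k^2/\gamma)$, and a $\lambda$ polynomial in $k$ and $1/\gamma$ suffices.

**Dense arrays.** By Theorem 4.3, $\sigma_L>C$ requires $\mathcal R(m)\ge c_pL/k^2$. Consider a sequence of arrays with separation comparable to $L^{-1/2}$, as $k\to\infty$ in $\kappa\mathbb N$. Together with Theorem 3.5, this shows that there are media in $\mathcal M$ with $\mathcal R\to0$ and $\sigma_L\to\infty$ if and only if $L=o(k^2)$. A denser array raises the cost of a shell but does not exclude one: by Lemma 3.4(b), estimate (14) holds for any prescribed $s>0$ with a shell of large enough contrast.

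## 6. Discussion

Our results concern global minimizers. The shell is finely tuned, and we do not claim that a descent method started from a smooth model will find it. The constants are also far from optimized, and the separation $s$ obtained for a low-contrast shell is very large. There is thus no conflict with the successful computations in [2]. In the regime of Theorem 5.3(a), though, a good reconstruction cannot be a global minimizer of the penalized problem. It would be useful to know whether practical algorithms drift towards weaker resonators.

Three questions remain open. For arrays with $L$ comparable to $k^2$ and a prescribed density, Theorem 4.3 shows that a medium of sufficiently small cost amplifies only a small fraction of the data directions; we do not know how far this biases the minimizers. Our shell exploits the equal spacing of the frequencies, and we do not know how many irregularly spaced frequencies one medium can serve. Finally, the proofs are three-dimensional. In the plane $\nu=n$, so the same profiles resonate on a shifted frequency grid, and Lemma 4.1 needs a different argument.

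## 7. Conclusions

We have determined the scale of the penalty parameter that is needed, in the worst case, for the global minimizers of the penalty method to explain Helmholtz scattering data. On media with a sufficiently large fixed gradient bound, this scale is exponential in the wavenumber.

Below it, a faint resonant shell reproduces any data on separated arrays from an exponentially small residual, and the regularizer selects a nearly homogeneous model. Such a model has a small transport cross-section, even at resonance, so it cannot match complete data from an object that deflects rays. A small pointwise slope bound or physical absorption removes the need for an exponentially large parameter.

## References

1. T. van Leeuwen and F. J. Herrmann. Mitigating local minima in full-waveform inversion by expanding the search space. *Geophys. J. Int.* 195 (2013).
2. T. van Leeuwen and F. J. Herrmann. A penalty method for PDE-constrained optimization in inverse problems. *Inverse Problems* 32 (2016). arXiv:1504.02249.
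3. T. van Leeuwen. A note on extended full waveform inversion. Preprint, 2019.
4. W. W. Symes. Wavefield reconstruction inversion: an example. *Inverse Problems* 36 (2020). arXiv:2003.14181.
5. T. van Leeuwen and Y. Yang. An analysis of constraint-relaxation in PDE-based inverse problems. arXiv:2403.15292.
6. A. Y. Aravkin, D. Drusvyatskiy and T. van Leeuwen. Efficient quadratic penalization through the partial minimization technique. arXiv:1606.02395.
7. S. Khoramian. Source elimination, covariance geometry, and calibration for inverse problems with latent perturbations. arXiv:2611.35564.
8. N. Burq. Décroissance de l'énergie locale de l'équation des ondes pour le problème extérieur et absence de résonance au voisinage du réel. *Acta Math.* 180 (1998).
9. K. Datchev. Quantitative limiting absorption principle in the semiclassical limit. *Geom. Funct. Anal.* 24 (2014). arXiv:1309.1112.
10. G. Popov and G. Vodev. Resonances near the real axis for transparent obstacles. *Comm. Math. Phys.* 207 (1999).
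11. D. Lafontaine, E. A. Spence and J. Wunsch. For most frequencies, strong trapping has a weak effect in frequency-domain scattering. arXiv:1903.12172.
12. J. Galkowski, P. Marchand and E. A. Spence. Eigenvalues of the truncated Helmholtz solution operator under strong trapping. arXiv:2101.02116.
13. H. Chen. The Morse lens. arXiv:2002.03884.
14. T. Tyc. Spectra of absolute instruments from the WKB approximation. arXiv:1304.0615.
15. J.-F. Bony. Résonances dans des domaines de taille $h$. *Int. Math. Res. Not.* (2001).
16. B. Perthame and L. Vega. Morrey–Campanato estimates for Helmholtz equations. *J. Funct. Anal.* 164 (1999).
17. I. G. Graham, O. R. Pembery and E. A. Spence. The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances. arXiv:1801.08095.
18. D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*. Springer, 3rd edition, 2013.
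19. S. Agmon and L. Hörmander. Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30 (1976).
20. I. Alexandrova. Structure of the semi-classical amplitude for general scattering relations. *Comm. Partial Differential Equations* 30 (2005).
21. A. Hassell and J. Wunsch. The semiclassical resolvent and the propagator for non-trapping scattering metrics. *Adv. Math.* 217 (2008).
22. J. Gell-Redman, A. Hassell and S. Zelditch. Equidistribution of phase shifts in semiclassical potential scattering. arXiv:1311.2353.
23. M. Zworski. *Semiclassical Analysis*. American Mathematical Society, 2012.
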